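\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Work and Memory Exponents for Smooth Two-Dimensional Neural Fields with Delay, Driven from Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the work and the memory needed to simulate a neural field with transmission delays on a square, over a fixed time interval, with maximum error $\eps$. The field starts from rest and is driven by a $C^s$ input, which is read once, in order of time. The firing rate is smooth. The connectivity and the delay $\tau(x,y)$ are smooth apart from conical singularities at $x=y$, and $\tau$ is comparable to $|x-y|$. Tables that do not depend on the input count as memory, but their preparation is not charged. The following bounds are sharp up to factors $\eps^{o(1)}$.

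For every such delay, the least work of a deterministic algorithm is $\eps^{-3/s}$, the same as for uncoupled neurons. The memory depends on the geometry of the delay. If $\det\partial_x\partial_y\tau\equiv0$, as for constant speed and for travel times without cut points, the same algorithm runs in the optimal memory $\eps^{-2/s}$, that of a single time level. Suppose instead that the determinant is nonzero at a connected pair of points whose delay is shorter than the time interval, and that the firing rate has nonzero slope at rest. Then the least memory, with randomization allowed, is $\eps^{-\max\{2/s,\,3/(s+3)\}}$, which is larger when $s>6$.
\end{abstract}

\section{Introduction}

Neural fields, which go back to Wilson and Cowan \cite{WC} and Amari \cite{Amari}, describe a sheet of cortex by a membrane potential that depends on position and time. Since signals travel along axons at finite speed, realistic models contain space-dependent delays. This makes two-dimensional simulations expensive for two reasons: every point interacts with every other point, and the past of the field has to be kept. Our aim is to find out how much of this cost is unavoidable.

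We study the equation
\begin{equation}\label{nfe}
c\,\partial_tV(x,t)=I(x,t)-V(x,t)+\int_\Omega K(x,y)\,S\big(V(y,t-\tau(x,y))\big)\,dy
\end{equation}
for $x\in\Omega=[-1,1]^2$ and $0<t\le T$, with $c>0$ and $V=0$ for $t\le0$. The following assumption is in force throughout.

\medskip\noindent
{\bf (A)} $S\in C^\infty(\Rb)$, $S(0)=0$, and $S'$ is bounded. There is a bounded open square $\Omega'\supset\Omega$ such that $K$ and $\tau$ are $C^\infty$ for $x\ne y$ in $\Omega'$. As functions of $x$ and $z=y-x$ they satisfy, for all multi-indices $\alpha,\gamma$ and some $c_0>0$,
\[
|\partial_x^\alpha\partial_z^\gamma K|\le C_{\alpha\gamma}|z|^{-|\gamma|},\qquad
|\partial_x^\alpha\partial_z^\gamma \tau|\le C_{\alpha\gamma}|z|^{1-|\gamma|},\qquad \tau\ge c_0|z|.
\]
This covers Gaussian and exponential kernels with $\tau=|x-y|/v$, as well as heterogeneous and curved sheets. We fix an integer $s\ge1$. An input is \emph{admissible} if $I\in C^s(\Rb^3)$, its derivatives of order $0,\dots,s$ are bounded by $1$, and $I=0$ for $t\le0$.

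By an \emph{algorithm} we mean any time-marching procedure of the following kind. It has a clock that only moves forward. When the clock shows $t$, it may read $I(x,t)$ at points $x$ of its choice, and it may write, to a write-only output, its final approximation of $V$ on a time slab ending no later than $t$. Its \emph{work} is the number of operations on words of $O(\log(1/\eps))$ bits, an evaluation of $I$, $S$, $K$ or $\tau$ being one operation. Its \emph{memory} is the number of bits it holds. It may use tables that do not depend on $I$; these count as memory, but their preparation is not charged. It has \emph{error} $\eps$ if, for each admissible input, its output is within $\eps$ of $V$ everywhere on $\Omega\times(0,T]$. For a randomized algorithm this is required with probability at least $2/3$.

Let us recall the known methods. Take $n$ grid points and a time step comparable to the mesh width. Direct quadrature, used by Faye and Faugeras \cite{Faye}, needs of order $n^2$ operations per step and $n^{3/2}$ stored values. Hutt and Rougier \cite{Hutt} treat translation-invariant models by Fourier transforms and a sum over delay rings. This lowers the work to about $n^{3/2}$ per step and retains the history. Lima and Buckwar \cite{LB}, whose paper is our starting point, evaluate the integral at only $m^2$ Chebyshev points and interpolate. Their cost is of order $m^2n$ per iteration. In the delayed case they keep all time levels in the delay window and leave the error analysis open. Error estimates for sufficiently regular solutions were proved in \cite{Polner} for a space-time finite element method, and in \cite{Avitabile} for projection methods without delay. For special kernels one can avoid the history by passing to an approximate wave equation \cite{Coombes}.

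Faster methods exist in wave propagation. The algorithms of \cite{Ergin,Yilmaz,AGB} evaluate retarded potentials with nearly linear work in suitable geometries, but they rely on the constant-speed wave kernel or on its convolution structure. The butterfly algorithm of \cite{CDY} handles general phases, but it is not a time-marching method. The memory needed for exact online convolution of a scalar stream is studied in \cite{AY}. We know of no earlier lower bounds for \eqref{nfe}.

In this paper we find the exact exponents of the work and of the memory. The second one is governed by the mixed Hessian $H=(\partial_{x_i}\partial_{y_j}\tau)_{i,j=1,2}$. We call the delay
\begin{itemize}
\item \emph{degenerate}, if $\det H=0$ for all $x\neq y$ in $\Omega'$;
\item \emph{nondegenerate}, if $K\det H\ne0$ and $\tau<T$ at some pair $x\ne y$ in $\Omega$.
\end{itemize}
If $K\not\equiv0$ and $\tau$ are real analytic off the diagonal, exactly one of these cases occurs. Under (A), and up to factors $\eps^{o(1)}$, we prove the following (Theorem \ref{main}).
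\begin{enumerate}
\item The least work of a deterministic algorithm is $\eps^{-3/s}$.
\item For a degenerate delay the least memory is $\eps^{-2/s}$, and one deterministic algorithm attains both this memory and the least work.
\item For a nondegenerate delay with $S'(0)\neq0$ the least memory, with randomization allowed, is $\eps^{-\max\{2/s,\,3/(s+3)\}}$.
\end{enumerate}
The natural number of grid points is $n=\eps^{-2/s}$. Thus the equation of \cite{LB}, with smooth coefficients and driven from rest, can be solved with $n^{1+o(1)}$ operations per step and $n^{1+o(1)}$ memory. In the third case the necessary memory approaches $n^{3/2}$, the size of the whole history, as $s$ grows.

The method sends signals through a sparse network of delay lines whose lengths are only roughly right. Each signal is a polynomial in absolute time, so the receiver can evaluate it at the correct retarded time. When $\det H=0$, many connections can share one line. Several ingredients are borrowed. The outer layers of the network are the approximate discrete Radon transform of \cite{Brady,GD}. The separability criterion and the switch at the square-root scale come from butterfly algorithms \cite{CDY}. The randomized method uses the multilevel Monte Carlo idea \cite{Heinrich}. Fooling inputs and the counting of memory states are standard in complexity theory \cite{TWW,AMS}.

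Sec.~2 describes and analyses the algorithms. Sec.~3 contains the lower bounds, the main theorem and some examples. Sec.~4 lists what remains open.

\section{Numerical Method}

We fix $0<\eta<1/4$ and an integer $p\ge(s+2)/\eta$. The time step $h$ is a sufficiently small power of two, and $t_n=nh$. We let $\rho$ be the largest power of two not exceeding $h^\eta$, and put $\sigma=\rho h$. Thus
\begin{equation}\label{rho}
\rho^p\le h^{s+2}.
\end{equation}
Constants $C,c_1,c_2>0$ may change from line to line. They depend on the data in (A) and on $c,T,s,\eta,p$, but not on $h$ or $I$. We solve the equation up to time $T+1$, and $\|\cdot\|$ is the supremum norm up to that time.

\subsection{Neural Field Equation with a General Delay}

\subsubsection{Time Discretization}

For functions vanishing for $t\le0$ define
\[
\cK f(x,t)=\int_\Omega K(x,y)f(y,t-\tau(x,y))\,dy,\qquad
\cG f(x,t)=\frac1c\int_{-\infty}^te^{-(t-t')/c}f(x,t')\,dt'.
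\]
These operators commute with each other and with $\partial_t$, and $c\,\partial_t\cG=1-\cG$. Hence \eqref{nfe} is equivalent to
\begin{equation}\label{act}
V=\cG I+\cK A,\qquad A=\cG S(V).
\end{equation}
Picard iteration gives a unique continuous solution. By Gronwall's inequality, the solutions for two inputs satisfy
\begin{equation}\label{lip}
\|V-V'\|\le C\|\cG(I-I')\|.
\end{equation}
If $V$ has $k$ bounded time derivatives, then $A$ has $k+1$, and so $V$ has $\min\{k,s\}+1$. By induction,
\begin{equation}\label{treg}
\|\partial_t^kV\|\le C\quad(k\le s+1),\qquad \|\partial_t^kA\|\le C\quad(k\le s+2).
\end{equation}

We need a smooth reconstruction in time that uses only past values. Take a standard bump $\chi\in C_c^\infty(0,2)$ with $\sum_n\chi(u-n)=1$. Let $L_nf$ be the polynomial of degree less than $p$ interpolating $f$ at $t_n,\dots,t_{n-p+1}$, and set
\[
P_hf(t)=\sum_n\chi(t/h-n)L_nf(t)=\sum_j\phi(t/h-j)f(t_j).
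\]
Here $\phi\in C_c^\infty(0,p+1)$ does not depend on $h$. Only values with $t_j<t$ enter. The operator is local, uniformly bounded and exact on polynomials of degree less than $p$. Taylor's formula therefore gives
\begin{equation}\label{Ph}
|P_hf(t)-f(t)|\le Ch^k\sup_{t'\le t}|f^{(k)}(t')|,\qquad 1\le k\le p.
\end{equation}
Moreover, $\cG P_h$ is computed on the grid by an explicit recursion,
\begin{equation}\label{rec}
\cG P_hf(t_n)=e^{-h/c}\,\cG P_hf(t_{n-1})+\sum_{i=1}^{p+1}r_if(t_{n-i}),\qquad |r_i|\le Ch.
\end{equation}

\subsubsection{Space Discretization}

The singularities of $K$ and $\tau$ at $x=y$ may make $V$ singular at the boundary, so we use a graded mesh. Define an increasing bijection $g:\Rb\to(-1,1)$ by
\[
g(u)=h\log\frac{\cosh((u+1/h)/2)}{\cosh((u-1/h)/2)},\qquad
g'(u)=\frac{h\sinh(1/h)}{\cosh u+\cosh(1/h)}.
\]
We have $g'\le h\min\{1,e^{1/h-|u|}\}$ everywhere and $g'\ge h/3$ for $|u|\le1/h$. Since $-2(\log g')'=\tanh((u+1/h)/2)+\tanh((u-1/h)/2)$, we also have
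\begin{equation}\label{g}
|g^{(k+1)}|\le C_k\,g',\qquad k\ge0.
\end{equation}
The mesh points in $[-1,1]$ are $\pm1$ and $g(k\rho)$, where $|k|\le\lceil(1/h+s\log(1/h))/\rho\rceil$. There are at most $C/\sigma$ mesh intervals. The two outer ones have length at most $h^{s+1}$, and a segment of length $4h$ meets at most $C\rho^{-1}\log(1/h)$ intervals.

Products of mesh intervals are called \emph{cells}. In each cell we take $p\times p$ Chebyshev points, the \emph{nodes}, and we denote by $\Pi$ cellwise polynomial interpolation at these points. The norm of $\Pi$ is bounded independently of $h$. We shall show that $\Pi$ approximates $V$ and $A$ to order $h^s$.

Let $\hat I$ be obtained from $I$ by applying $P_h$ in each of the three variables. Then $\hat I=0$ for $t\le0$, $\|I-\hat I\|\le Ch^s$ and $|\partial^\gamma\hat I|\le C_\gamma h^{-|\gamma|}$. By \eqref{lip}, the corresponding solution $\hat V,\hat A$ is within $Ch^s$ of $V,A$. Substitute $x_i=g(u_i)$, put $D=(\partial_{u_1},\partial_{u_2},h\partial_t)$, and let
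\[
|f|_{k,t}=\max_{|\gamma|\le k}\ \sup_{u\in\Rb^2,\ t'\le t}|D^\gamma f(u,t')|.
\]
We claim that
\begin{equation}\label{conormal}
|\cK f|_{k,t}\le C_k|f|_{k,t}.
\end{equation}
To see this, write $y_i=g(u_i+u_i')$ in the integral and differentiate with respect to $u$ at fixed $u'\ne0$. By \eqref{g}, for $|\alpha|\ge1$,
\[
|\partial_u^\alpha x|\le Ch,\qquad |\partial_u^\alpha z|\le C\min\{h,|z|\}.
\]
The chain rule and (A) give $|\partial_u^\alpha K|\le C$ and $|\partial_u^\alpha\tau|\le Ch$. Thus each time derivative of $f$ produced by differentiating the delay comes with a factor $h$. The derivatives of the Jacobian $g'(u_1+u_1')g'(u_2+u_2')$ are bounded by a multiple of the Jacobian, whose integral is $4$. This proves \eqref{conormal}.

The Picard iterates $V^0=0$, $V^{m+1}=\cG\hat I+\cK\cG S(V^m)$ are smooth and uniformly bounded. Suppose that $|V^m|_{k-1,T+1}$ is bounded uniformly in $m$ and $h$. Then \eqref{conormal} and the chain rule yield
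\[
|V^{m+1}|_{k,t}\le C_k+C_k\int_0^t|V^m|_{k,t'}\,dt',
\]
so that $|V^m|_{k,t}\le C_ke^{C_kt}$. By induction on $k$ and passage to the limit, all $D$-derivatives of $\hat V$ and $\hat A$ are bounded uniformly in $h$. By \eqref{g}, their $p$-th derivatives in $x_i$ are at most $Cg'(u_i)^{-p}$.

An inner mesh interval has length at most $C\rho g'(u_i)$ at each of its points. Interpolation of $V$ or $A$ in the variable $x_i$ on such an interval therefore has error at most $C(h^s+\rho^p)$. For the outer intervals, note that the $x$-gradient of the integrand of $\cK A$ is at most $C/|x-y|$, which is integrable. Hence $V$ and $A$ are uniformly Lipschitz in $x$, and the error there is at most $Ch^{s+1}$. Interpolating in one variable after the other, and using \eqref{treg} and \eqref{Ph}, we obtain the following estimate.

\begin{theorem}\label{approx}
For every admissible input, $\|V-\Pi P_hV\|+\|A-\Pi P_hA\|\le Ch^s$.
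\end{theorem}

\subsubsection{Computational Implementation}\label{impl}

The main task is to evaluate $\cK\Pi P_h$ quickly. We first solve a cruder problem, in which delays need only be right to within logarithmically many ticks of a clock.

\paragraph{Delay networks.}
A \emph{delay network} is a finite directed acyclic graph whose edges have integer lengths $\ell\ge0$. At tick $k$, each vertex other than the inputs forms the sum, over its incoming edges, of the value that the tail of the edge had at tick $k-\ell$. All values before the first tick are zero.

Let $\psi(x,y)$ be smooth on $[-1,2]^4$, with
\begin{equation}\label{psi}
|\partial^\gamma\psi|\le C_\gamma\quad(|\gamma|\ge1),\qquad 8G\le\psi\le L\ \text{ on }[0,1]^4,
\end{equation}
where $G=2+\sup|\nabla\psi|$. Let $N\ge1$ be a power of two, and let $\beta$ be the largest power of two not exceeding $N^{-1/2}$. Dyadic subsquares of $[0,1]^2$ of side $1/N$ are \emph{pixels}, and those of side $\beta$ are \emph{tiles}. Constants in this construction do not depend on $N$ or $L$.

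A \emph{bundle} is a product $R=X_R\times Y_R$ of two nonempty unions of tiles such that
\begin{equation}\label{cross}
|\psi(x,y)-\psi(x,y')-\psi(x',y)+\psi(x',y')|\le C/N
\end{equation}
for all $x,x'\in X_R$ and $y,y'\in Y_R$. A product of two single tiles is always a bundle. Suppose that $[0,1]^4$ has been partitioned into $n_R$ bundles, and choose a point $(x_R,y_R)$ in each. We build a network with one vertex for each bundle, a source half and a target half.

Write $y_B$ for the centre of a square $B$, and $[\xi]_w$ for $\xi\in\Rb^2$ rounded down componentwise to $(Nw)^{-1}\Zb^2$. The vertices of the source half are pairs $(B,\xi)$, where $B$ is a dyadic square of side $w\in[1/N,\beta]$, $\xi\in(Nw)^{-1}\Zb^2$ and $|\xi|\le G$. The edges are as follows.
\begin{itemize}
\item For each bundle $R$ and tile $B\subset Y_R$, put $\xi^*=\nabla_y\psi(x_R,y_B)$. An edge leads from $(B,[\xi^*]_\beta)$ to $R$. Its length is
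\[
\big\lceil N\psi(x_R,y_B)-\tfrac N2\psi(x_R,y_R)-\ell_0\big\rceil,\qquad \ell_0=GN\sum_{1/N<w\le\beta}w\le 2GN,
\]
the sum being over powers of two. By \eqref{psi}, this length lies in $[0,CLN]$.
\item If $B$ has side $w>1/N$, then $(B,\xi)$ receives an edge from $(B',[\xi]_{w/2})$ for each of the four children $B'$ of $B$. Its length is $\lceil N\xi\cdot(y_{B'}-y_B)+GNw\rceil\in[0,CNw]$.
\item If $B$ is a pixel, then $(B,\xi)$ receives an edge of length zero from the input $B$.
\end{itemize}
We include only the vertices obtained by following these rules backwards from the bundles. The lattices are nested, so each slope that occurs has the form $[\xi^*]_w$ and has norm at most $G$.

There is exactly one path from a pixel $E\subset Y_R$ to $R$, and there is none from other pixels. Let $B$ be the tile containing $E$. Replacing $[\xi^*]_w$ by $\xi^*$ changes an edge length by $O(1)$. The part of the path before the last edge therefore has length $N\xi^*\cdot(y_E-y_B)+\ell_0+O(\log2N)$. Since $N\beta^2\le1$, Taylor's formula shows that the whole path has length
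\[
N\psi(x_R,y)-\tfrac N2\psi(x_R,y_R)+O(\log2N),\qquad y\in E.
\]
The target half is built in the same way, with $x$ and $y$ exchanged and all arrows reversed. Each pair of pixels lies in exactly one bundle, so it is joined by exactly one path. Adding the two halves and using \eqref{cross}, we find that this path has length $N\psi(x,y)+O(\log 2N)$.

It remains to count. Let $\nu(w)\le C(Nw)^2$ be the largest number of vertices, in either half, that share one square of side $w$. Each level has at most $CN^2$ edges. The number of edges at a bundle is the number of tiles in $X_R$ plus the number in $Y_R$. This is at most twice their product, so there are at most $2\beta^{-4}\le32N^2$ such edges in all.

Edges inside the two halves get their own circular buffers. The edges entering a bundle share one circular buffer of length $CLN$: at tick $k$ an edge of length $\ell$ adds its value to slot $k+\ell$, and then slot $k$ is read and cleared. The edges leaving a bundle share one buffer holding its last $CLN$ values. Thus a tick costs a bounded number of operations per edge, and we have proved the next result.

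\begin{theorem}\label{net}
Let $\psi$ satisfy \eqref{psi}. A partition into $n_R$ bundles gives a delay network with exactly one path from each source pixel $E$ to each target pixel $E'$, of length
\[
\ell(E',E)=N\psi(x,y)+O(\log2N),\qquad x\in E',\ y\in E.
\]
A tick costs at most $CN^2\log2N$ operations, and the number of stored words is at most
\begin{equation}\label{mem}
C\Big(N^2\log2N+N\sum_w\frac{\nu(w)}w+n_RLN\Big)\le CLN^3.
\end{equation}
\end{theorem}

\paragraph{Evaluation of the integral.}
Let $a_j$ be arbitrary vectors of nodal values, with $a_j=0$ for $j\le0$. Put $F=\Pi P_ha$ and $m_n=\max_{j<n}|a_j|_\infty$. For $t\le t_n$, the function $F$ depends only on the $a_j$ with $j<n$, and
\begin{equation}\label{F}
|\partial_t^qF|\le Cm_nh^{-q},\qquad q\le p.
\end{equation}
We want $\cK F(x,t_n)$ at all nodes $x$.

Starting from $\Omega\times\Omega$, subdivide each product $X\times Y$ of dyadic squares of equal side $w$ into $16$ products, until $\operatorname{dist}(X,Y)\ge w/\rho$ or $w=\sigma$. The products satisfying the first condition are called \emph{blocks}. On the others $|x-y|\le2h$, so $\tau\le Ch$. Their contribution is a linear combination of nearby nodal values from a bounded number of recent time levels. We compute it directly, with tabulated weights.

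On a block we have $w/\rho\le|x-y|\le Cw/\rho$, and hence $w\le3\rho$. Map $X$ and $Y$ to $[0,1]^2$, and set $\psi=\tau/w$ and $N=w/\sigma$. For small $h$, assumption (A) implies \eqref{psi} with $L=C/\rho$ and with the same constants for all blocks. We use the network of Theorem \ref{net}. In the original units its pixels have side $\sigma$, a tick lasts $\sigma$, and
\begin{equation}\label{rough}
|\sigma\ell(E',E)-\tau(x,y)|\le C\sigma\log(1/h),\qquad x\in E',\ y\in E.
\end{equation}
Let $\tilde K,\tilde\tau$ be the Taylor polynomials of $K,\tau$ of degree $p-1$ at the centre of the block. By (A), they differ from $K,\tau$ by at most $C\rho^p$ on the block.

We now remove the timing error \eqref{rough}. At tick $k$, form the Taylor polynomial of $F(y,\cdot)$ at time $k\sigma$, and expand it in powers of the \emph{absolute} time $\theta$:
\[
F_k(y,\theta)=\sum_{q<p}\frac{\partial_t^qF(y,k\sigma)}{q!}(\theta-k\sigma)^q=\sum_{q<p}F_{k,q}(y)\,\theta^q.
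\]
For each $q<p$ and $|\gamma|\le p^2$ we run one copy of the network, and feed its input $E$ with $\int_Ey^\gamma F_{k,q}(y)\,dy$. The output $E'$ at tick $k=t_n/\sigma$ is then
\[
\sum_{E\subset Y}\int_Ey^\gamma F_{k-\ell(E',E),q}(y)\,dy.
\]
For a node $x\in E'$, the function $\tilde K(x,y)(t_n-\tilde\tau(x,y))^q$ is a polynomial in $y$ of degree at most $p^2$. A bounded number of operations on these outputs therefore yields
\begin{equation}\label{out}
\sum_{E\subset Y}\int_E\tilde K(x,y)\,F_{k-\ell(E',E)}\big(y,t_n-\tilde\tau(x,y)\big)\,dy.
\end{equation}
By \eqref{rough}, the expansion time $(k-\ell)\sigma$ is within $C\rho h\log(1/h)$ of $t_n-\tau$. Both times are at most $t_n$. By \eqref{F} and \eqref{rho}, the integrand in \eqref{out} differs from $K(x,y)F(y,t_n-\tau(x,y))$ by at most
\[
Cm_n\big((\rho\log(1/h))^p+\rho^p/h\big)\le Cm_nh^{s+1}.
\]
We denote by $\cK_na$ the vector obtained by adding the direct part and the contributions \eqref{out} of all blocks. It is linear in $a$.

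\subsubsection{Complexity Analysis}

There are at most $C\sigma^{-2}$ nodes, and the direct part involves at most $C\rho^{-2}\log^2(1/h)$ weights per node. Pixels and cells both form product partitions, so at most $C\sigma^{-2}$ pixel--cell pairs overlap. The input signals, which are the same for all blocks, therefore cost $C\sigma^{-2}$ operations per tick.

A dyadic square occurs in at most $C\rho^{-2}$ blocks. Hence there are at most $Cw^{-2}\rho^{-2}$ blocks of side $w$, and one tick of all networks costs
\[
C\sum_ww^{-2}\rho^{-2}(w/\sigma)^2\log(1/h)\le C\sigma^{-2}\rho^{-2}\log^2(1/h)
\]
operations. The same bound covers the evaluation of \eqref{out} at all nodes, and all storage outside the networks. A time step consists of $1/\rho$ ticks. By \eqref{mem}, the networks store at most $C\sum_ww^{-2}\rho^{-3}(w/\sigma)^3\le C\sigma^{-3}\rho^{-3}$ words. This gives the following theorem, in which no smoothness of the data $a_j$ is required.

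\begin{theorem}\label{eval}
The vectors $\cK_na$ can be computed successively, each from $a_1,\dots,a_{n-1}$, with $Ch^{-2-6\eta}$ operations per step and $Ch^{-3-6\eta}$ stored words. At every node,
\[
|\cK_na(x)-\cK\Pi P_ha(x,t_n)|\le Ch^{s+1}\max_{j<n}|a_j|_\infty.
\]
\end{theorem}

\subsubsection{Error Analysis}

The complete scheme computes nodal vectors, equal to zero for $n\le0$, by
\begin{equation}\label{scheme}
a_n=\cG P_hS(U)(t_n),\qquad U_n=\cG P_hI(t_n)+\cK_na.
\end{equation}
It is explicit, by \eqref{rec}. At time $t_n$ it outputs $\Pi P_hU$ on $(t_{n-1},t_n]$.

Let $e_n$ be the maximum of $|U_j-V(\cdot,t_j)|$ over the nodes and over $j\le n$, and let $d_n=a_n-A(\cdot,t_n)$. The $d_n$ are the grid values of
\[
\cG\big[P_h(S(U)-S(V))+(P_h-1)S(V)\big].
\]
From \eqref{treg}, \eqref{Ph} and \eqref{rec} we get
\begin{equation}\label{d}
|d_n|_\infty\le Ch^s+Ch\sum_{j<n}e_j,\qquad |d_n-d_{n-1}|_\infty\le Ch(e_{n-1}+h^s).
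\end{equation}
Subtracting \eqref{act} from \eqref{scheme} gives
\begin{equation}\label{split}
U_n-V(\cdot,t_n)=\cG(P_h-1)I(t_n)+\big(\cK_nA-\cK A(\cdot,t_n)\big)+\cK_nd.
\end{equation}
The first two terms are $O(h^s)$ by \eqref{Ph} and Theorems \ref{approx} and \ref{eval}. The third is at most $C\max_{j<n}|d_j|_\infty$. Thus $e_n\le Ch^s+Ch\sum_{j<n}e_j$, and the discrete Gronwall inequality gives $e_n\le Ch^s$. Theorem \ref{approx} extends this estimate from the nodes to the output.

Rounding does not affect the conclusion. Apart from the evaluation of $S$, each quantity in a step is a sum of at most $h^{-C}$ products of boundedly many numbers of size at most $h^{-C}$. The networks perform only additions, which are exact in fixed-point arithmetic. With $C\log(1/h)$ bits per word, rounding therefore perturbs \eqref{rec} and \eqref{scheme} by $O(h^{s+1})$ per step, and the argument above absorbs such perturbations.

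\begin{theorem}\label{conv}
For every admissible input, the scheme \eqref{scheme} has error at most $Ch^s$. Its total work is at most $Ch^{-3-6\eta}$.
\end{theorem}

\subsection{Degenerate Delay}

We now assume, in addition to \eqref{psi}, that $H=(\partial_{x_i}\partial_{y_j}\psi)$ has determinant zero on $[-1,2]^4$. For a degenerate delay this holds on every block. We shall find a partition into bundles for which
\begin{equation}\label{goal}
\nu(w)\le C(Nw)^{1+\eta},\qquad n_R\le CN^{1+2\eta}.
\end{equation}
We may assume that $N$ is large.

\paragraph{The number of slopes.}
We use the following case of Yomdin's quantitative Sard theorem \cite{Yomdin,YC}. If $f:[-1,2]^2\to\Rb^2$ is $C^k$, $k\ge2$, and its derivative has rank at most one everywhere, then for $0<r\le1$ the set $f([0,1]^2)$ is covered by $Cr^{-1-1/k}$ discs of radius $r$. The constant depends only on $k$ and $\|f\|_{C^k}$.

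The slopes attached to a square of side $w$ inside a tile $B$ have the form $[\nabla_y\psi(x,y_B)]_w$. Taking $f=\nabla_y\psi(\cdot,y_B)$, $r=1/(Nw)$ and $k\ge1/\eta$, we obtain the first bound in \eqref{goal} for any partition. The target half is symmetric.

\paragraph{Bundles where $H$ is nearly constant.}
Let $|H|$ be the largest modulus of an entry of $H$, and $|\nabla H|$ the largest Euclidean norm of the gradient of an entry. For a dyadic cube $Q\subset[0,1]^4$ of side $\delta\in[\beta,1/25]$, put $\mu=\max_Q|H|$, and let $25Q$ be the concentric cube of side $25\delta$. We call $Q$
\[
\text{\emph{small} if }\ N\mu\delta^2\le1,\qquad
\text{\emph{regular} if }\ 100\,\delta\max_{25Q}|\nabla H|\le\mu.
\]
A small cube is itself a bundle. We show that a regular cube which is not small can be partitioned into $CN\mu\delta^2$ bundles.

Rescale $Q$ to $[0,1]^4$ and divide $\psi$ by $\mu\delta^2$. Put $r=(N\mu\delta^2)^{-1/2}<1$. The tiles now have side $\beta/\delta\le r\sqrt\mu\le Cr$, and the required bound in \eqref{cross} becomes $Cr^2$. After renumbering the coordinates of $x$ and of $y$, we have on $[-12,13]^4$
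\[
|H_{11}|\ge\tfrac12,\qquad |H|\le\tfrac32,\qquad|\nabla H|\le\tfrac1{100}.
\]
The functions $b_1=H_{21}/H_{11}$ and $b_2=H_{12}/H_{11}$ are bounded by $3$ and have bounded gradients. Since $\det H=0$, we have $H_{2j}=b_1H_{1j}$ and $H_{i2}=b_2H_{i1}$. Consider the vector fields
\[
\mathsf X=\partial_{x_2}-b_1\partial_{x_1},\qquad \mathsf Y=\partial_{y_2}-b_2\partial_{y_1}.
\]
The identities $\partial_{y_2}H_{i1}=\partial_{y_1}H_{i2}$, $i=1,2$, give $H_{11}\partial_{y_2}b_1=H_{12}\partial_{y_1}b_1$, that is, $\mathsf Yb_1=0$. By symmetry $\mathsf Xb_2=0$. Hence $\mathsf X$ and $\mathsf Y$ commute.

For $q\in[-4,5]^2$, start at $(x,y)=(q_1,0,q_2,0)$ and follow $\mathsf X$ for time $\theta\in[0,1]$ and $\mathsf Y$ for time $\theta'\in[0,1]$. The trajectories stay in $[-7,8]^4$. The order of the two flows is immaterial, $\mathsf X$ does not move $y$, and $\mathsf Y$ does not move $x$. The endpoint therefore has the form
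\[
\big(f_q(\theta),\theta,\tilde f_q(\theta'),\theta'\big).
\]
Thus the integral surface $\Sigma_q$ is a \emph{product of two curves}, and $f_q'=-b_1$, $\tilde f_q'=-b_2$ at all its points. Flowing backwards shows that each point of $[0,1]^4$ lies on some $\Sigma_q$ with $q\in[-3,4]^2$. By Gronwall's inequality,
\begin{equation}\label{bilip}
C_1^{-1}|q-q'|\le|f_q(\theta)-f_{q'}(\theta)|+|\tilde f_q(\theta')-\tilde f_{q'}(\theta')|\le C_1|q-q'|.
\end{equation}

For $q\in r\Zb^2\cap[-4,5]^2$, let $X_q$ be the union of the tiles in $[0,1]^2$ that meet the strip $|x_1-f_q(x_2)|\le C_1r$. Define $Y_q$ likewise with $\tilde f_q$. By the upper bound in \eqref{bilip}, the $O(r^{-2})$ products $X_q\times Y_q$ cover the cube. Their factors lie in strips of width $Cr$ around the curves. By the lower bound, two such products can meet only if $|q-q'|\le Cr$. So each meets a bounded number of others.

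Each nonempty product is a bundle. Indeed, join $x,x'\in X_q$ by a path that runs horizontally to the curve, then along the curve, and then horizontally to $x'$. Join $y,y'\in Y_q$ in the same way. The expression in \eqref{cross} is the integral of
\[
H_{11}\,(dx_1+b_1\,dx_2)(dy_1+b_2\,dy_2)
\]
over the product of the two paths. The horizontal pieces have length at most $Cr$. On the curved piece of the first path, $dx_1+b_1dx_2=(f_q'+b_1)\,d\theta=O(r)\,d\theta$, because $(x,y)$ is within $Cr$ of the point of $\Sigma_q$ with the same $x_2,y_2$. The same holds for the second path. The integral is therefore $O(r^2)$.

Finally, we turn the cover into a partition. Order the products. For a given $q$, classify the tiles of $X_q$ by the set $\mathcal J$ of those earlier neighbours $q'$ whose factor $X_{q'}$ contains the tile. Pair each class with the tiles of $Y_q$ that belong to no $Y_{q'}$, $q'\in\mathcal J$. This splits the part of $X_q\times Y_q$ not covered earlier into boundedly many products, each of which inherits \eqref{cross}. We obtain $Cr^{-2}=CN\mu\delta^2$ bundles, as required.

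\paragraph{Bundles in general.}
Since $H$ may vanish, not all cubes are regular. Let $\delta_0$ be the largest power of two not exceeding $N^{-\eta}$. Start with the dyadic cubes of side $\delta_0$. Call a cube \emph{bad} if it is neither small nor regular, and subdivide bad cubes repeatedly. For a bad cube,
\begin{equation}\label{bad}
N^{-1}\delta^{-2}<\mu<100\,\delta\max_{25Q}|\nabla H|\le C\delta.
\end{equation}
Hence $\delta\ge c_1N^{-1/3}$, and the process stops before the side reaches $\beta$.

We count the bad cubes of side $\delta$ inside an initial cube $Q_0$. Let $\tilde H$ be the Taylor polynomial of $H$ of degree $\lceil2/\eta\rceil$ at the centre of $Q_0$. On $25Q_0$ the difference $H-\tilde H$ and its gradient are at most $1/N$. If $Q\subset Q_0$ is bad, then $1/N<\mu\delta^2$, and \eqref{bad} gives
\[
\max_Q|\tilde H|\le2\mu\le400\,\delta\max_{25Q}|\nabla\tilde H|.
\]
Fix a point $\mathbf z\in Q$ and put $\Lambda_k=\delta^k\max_{|\gamma|=k}|\partial^\gamma\tilde H(\mathbf z)|$. Expanding $\nabla\tilde H$ at $\mathbf z$, we get $\Lambda_0\le2\mu\le C\max_{k\ge1}\Lambda_k$. If $k\ge1$ attains this maximum, then $\Lambda_k>0$ and $\Lambda_{k-1}\le C\Lambda_k$. So there are a derivative $P$ of an entry of $\tilde H$ (possibly of order zero) and a coordinate $l$ such that
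\begin{equation}\label{logder}
|P(\mathbf z)|\le C\delta\,|\partial_lP(\mathbf z)|,\qquad \partial_lP(\mathbf z)\ne0.
\end{equation}
On a line parallel to the $l$-th axis on which $P\not\equiv0$, we have $\partial_lP/P=\sum_i(\mathbf z_l-\zeta_i)^{-1}$, where the $\zeta_i$ are the complex roots. Thus \eqref{logder} places $\mathbf z_l$ within $C\delta$ of one of boundedly many roots. There are boundedly many choices of $P$ and $l$. By Fubini's theorem, the bad cubes of side $\delta$ in $Q_0$ have total volume at most $C\delta\delta_0^3$. In $[0,1]^4$ there are consequently at most $C\delta_0^{-1}\delta^{-3}$ of them.

By \eqref{bad}, those children of a bad cube of side $\delta$ that are not themselves bad contribute at most $CN\delta^3$ bundles. An initial cube that is not bad contributes at most $CN\delta_0^2$. Altogether
\[
n_R\le CN\delta_0^{-2}+CN\delta_0^{-1}\log N\le CN^{1+2\eta},
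\]
which completes the proof of \eqref{goal}.

By \eqref{mem}, each network now stores at most $CLN^{2+2\eta}$ words. On a block $N=w/\sigma\le3/h$. The sum over all blocks is therefore at most
\[
C\sum_ww^{-2}\rho^{-3}(w/\sigma)^{2+2\eta}\le C\rho^{-3}\sigma^{-2}h^{-2\eta}\le Ch^{-2-7\eta}.
\]

\begin{theorem}\label{deg}
If the delay is degenerate, the bundles can be chosen so that Theorems \ref{eval} and \ref{conv} hold with $Ch^{-2-7\eta}$ stored words.
\end{theorem}

\subsection{Nondegenerate Delay}

When delay lines cannot be shared, memory can still be saved by keeping the fast variations of the past at a few random points only. The construction below is valid for every delay satisfying (A). We make no attempt to minimize its work.

Let $h_0$ be the largest power of two not exceeding $h^{s/(s+3)}$. Put $h_l=2^{-l}h_0$ for $l\le l_*$, where $h_{l_*}=h$. For $1\le l\le l_*$ set
\[
\Delta_l=\Pi(P_{h_l}-P_{h_{l-1}}),\qquad M_l=\lceil h_lh_0^{-3}\log(1/h)\rceil,
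\]
and draw independent uniform points $y_{li}\in\Omega$, $1\le i\le M_l$. In the scheme \eqref{scheme} we replace $\cK_na(x)$ by
\begin{equation}\label{mc}
\cK\Pi P_{h_0}a(x,t_n)+\sum_{l=1}^{l_*}\frac4{M_l}\sum_{i=1}^{M_l}K(x,y_{li})\,\Delta_la\big(y_{li},t_n-\tau(x,y_{li})\big).
\end{equation}

We first count the memory. The term of index $l$ needs $C/h_l$ past values at each of $M_l$ points. Together these take at most $C(h_0^{-3}\log^2(1/h)+h^{-1})$ words. The first term of \eqref{mc} equals
\[
\sum_j\int_\Omega k_j(y)\,\Pi a(y,jh_0)\,dy,\qquad
k_j(y)=K(x,y)\,\phi\Big(\frac{t_n-\tau(x,y)}{h_0}-j\Big).
\]
We keep in full the boundedly many levels with $0\le t_n/h_0-j<p+2$. For an older level, $k_j$ vanishes unless $\tau\ge h_0$, and hence unless $|x-y|\ge h_0/C$. By (A), it is then smooth on $\Omega$, with $|\partial^\gamma k_j|\le C_\gamma h_0^{-|\gamma|}$. We replace it by its polynomial interpolant at $p\times p$ points on each dyadic square of side $\rho h_0$. The total change is at most $Cm_n\rho^p/h_0\le Cm_nh^{s+1}$. Of an old level we then need only $p^2$ moments per square, so all old levels take $C\rho^{-2}h_0^{-3}$ words.

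No tables of weights are needed. Integrals are recomputed when required, by the midpoint rule on a grid of spacing $h^{C_2}$, and the random points are drawn from the same grid (with $K=\tau=0$ on the diagonal). For bounded data the integrands are bounded. On each cell, outside the disc $|y-x|<h^{s}$, their gradients are at most $h^{-C}$. For large $C_2$, this changes each integral or expectation by at most $Cm_nh^{s+1}$, and the work remains polynomial in $1/h$.

We turn to the error, using \eqref{split} again. Apply \eqref{mc} to the exact function $A$, which does not depend on the random points. The expectations telescope to $\cK\Pi P_hA$. By \eqref{treg} and \eqref{Ph}, $\|\Delta_lA\|\le Ch_l^{s+2}$. We use Hoeffding's inequality and a union bound over the polynomially many nodes, times and levels. With probability at least $2/3$, the total deviation from the expectation is, at all nodes and times, at most
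\[
C\sum_lh_l^{s+2}\Big(\frac{\log(1/h)}{M_l}\Big)^{1/2}\le C\sum_lh_l^{s+3/2}h_0^{3/2}\le Ch_0^{s+3}\le Ch^s.
\]
On this event the second term of \eqref{split} is $O(h^s)$.

Next apply \eqref{mc} to the error sequence $d$. By the second bound in \eqref{d}, its piecewise linear interpolant up to time $t_n$ has Lipschitz constant $C(e_{n-1}+h^s)$. Hence \eqref{Ph} gives $|\Delta_ld|\le Ch_l(e_{n-1}+h^s)$, whatever the random points are. It follows that
\[
e_n\le Ch^s+Ch\sum_{j<n}e_j+Ch_0e_{n-1}.
\]
For small $h$ the last term is at most $e_n/2$, and Gronwall's inequality applies as before.

\begin{theorem}\label{rand}
For every delay satisfying (A), the randomized scheme has error at most $Ch^s$. It stores at most $Ch^{-2\eta}(h^{-2}+h^{-3s/(s+3)})$ words, and its work is polynomial in $1/h$.
\end{theorem}

\section{Optimality Results}

The bounds in this section hold for all algorithms of the kind defined in Sec.~1. The two memory bounds rest on the following counting argument.

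Let $0<t_*<T$, and let $I_\zeta$ be a random admissible input that vanishes for $t\ge t_*$, with solution $V_\zeta$. Suppose that there is an event $\cE$ of probability at least $9/10$ such that, for every fixed function $f$,
\begin{equation}\label{ball}
\Pr\big(\cE\text{ occurs and }|V_\zeta-f|\le\eps\text{ on }\Omega\times(t_*,T]\big)\le2^{-n}.
\end{equation}
Consider an algorithm with error $\eps$ and $M$ bits of memory, and fix its random bits. Its output on $(t_*,T]$ is determined by the content of its memory when the clock first passes $t_*$. There are thus at most $2^M$ possible outputs. Applying \eqref{ball} to each and averaging over the random bits, we get $\frac23-\frac1{10}\le2^{M-n}$. Hence \eqref{ball} implies $M\ge n-1$.

\subsection{Neural Field Equation with a General Delay}

Choose $0<T_1\le T$ so small that $e^{-T_1/c}\ge1/2$ and that $f\mapsto\cK\cG S(f)$ has Lipschitz constant at most $1/4$ in the supremum norm $\|\cdot\|_*$ up to time $T_1$. For two inputs, with $J=\cG I$ and $J'=\cG I'$, equation \eqref{act} gives
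\begin{equation}\label{short}
\|(V-V')-(J-J')\|_*\le\tfrac14\|V-V'\|_*\le\tfrac13\|J-J'\|_*.
\end{equation}

Let $\lambda$ be a large integer. Divide $\Omega\times(0,T_1)$ into $\lambda\times\lambda\times\lambda$ equal boxes. Place in each a rescaled copy of one nonnegative bump, of height $c_1\lambda^{-s}$, so that every sum of distinct bumps is admissible. Suppose that a deterministic algorithm reads fewer than $\lambda^3/2$ values when $I=0$. Then, in some column of boxes parallel to the time axis, it reads nothing in the interior of at least half of the boxes. Let $I'$ be the sum of their bumps. The algorithm gives the same output for $0$ and $I'$, whereas \eqref{short} shows that $\|V'\|_*\ge\frac23\|\cG I'\|_*\ge c_2\lambda^{-s}$. Its error is therefore at least $c_2\lambda^{-s}/2$.

For the memory, take $t_*=T_1/2$. Place spatial bumps of height $c_1\lambda^{-s}$ in the $\lambda^2$ squares, give them independent random signs, and multiply by a fixed nonnegative bump in time supported in $(0,t_*)$. For two different choices of signs,
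\[
\max_x|J-J'|(x,T_1)\ge e^{-T_1/c}\|J-J'\|_*\ge\tfrac12\|J-J'\|_*.
\]
By \eqref{short}, the two solutions differ at time $T_1$ by at least $\frac16\|J-J'\|_*\ge c_2\lambda^{-s}$. If this exceeds $2\eps$, then \eqref{ball} holds with $n=\lambda^2$.

In both arguments we take $\lambda$ to be the integer part of a small multiple of $\eps^{-1/s}$.

\begin{theorem}\label{low1}
For small $\eps$, a deterministic algorithm with error $\eps$ has work at least $c_1\eps^{-3/s}$. Every algorithm with error $\eps$, deterministic or randomized, has memory at least $c_1\eps^{-2/s}$.
\end{theorem}

\subsection{Nondegenerate Delay}

Assume now that the delay is nondegenerate, $S'(0)\ne0$ and $s\ge2$. We shall put of order $\lambda^3$ independent pulses in transit at time $t_*$, and show that a fixed fraction of this information reaches the solution afterwards.

Choose disjoint closed discs $X,Y\subset\Omega$ and $t_*>0$ such that $K\det H\ne0$ and $t_*<\tau<T-t_*$ on a neighbourhood of $X\times Y$. H\"ormander's theorem \cite{Hormander} states that, for a real smooth phase $\tau$ and an amplitude $b\in C_c^\infty(\Rb^2\times\Rb^2)$ with $\det H\neq0$ on its support, the operator with kernel $be^{-i\omega\tau}$ has norm at most $C/|\omega|$ on $L^2(\Rb^2)$. Taking $b=K$ on $X\times Y$, we get
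\begin{equation}\label{horm}
\Big\|\int_YK(\cdot,y)e^{-i\omega\tau(\cdot,y)}f(y)\,dy\Big\|_{L^2(X)}\le\frac C{|\omega|}\|f\|_{L^2(Y)},\qquad\omega\in\Rb\setminus\{0\}.
\end{equation}

Let $\varphi\ge0$ be a nonzero smooth bump on $\Rb^2$, supported in $|y|\le r_0<1/2$, where $r_0\sup|\nabla_y\tau|\le1/16$. Let $\varphi_0\in C_c^\infty(0,1)$ satisfy $\varphi_0'=1$ on $[\frac14,\frac12]$. For large $\lambda$ consider the functions
\[
\Phi_i(y,t)=\varphi(\lambda(y-y_i))\,\varphi_0(\lambda(t-\theta_i)),\qquad (y_i,\theta_i)\in\lambda^{-1}\Zb^3,
\]
whose supports lie in $Y\times(0,t_*)$. The supports are disjoint, and their number $n$ is comparable to $\lambda^3$. For $\zeta\in\Rb^n$ put
\[
\Phi=\sum_i\zeta_i\Phi_i,\qquad B=\lambda^{-1}\partial_t\Phi,\qquad \cT\zeta=\cK B\big|_{X\times\Rb}.
\]
The function $\cT\zeta$ is supported in $t_*<t<T$.

\paragraph{The linear signal.}
Plancherel's theorem in $t$ and \eqref{horm} give
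\[
\|\cT\zeta\|_{L^2}^2\le C\lambda^{-2}\|\Phi\|_{L^2}^2\le C\lambda^{-5}|\zeta|^2.
\]
Now let $\zeta$ be the $i$-th unit vector. If $x\in X$ and $\lambda(t-\theta_i-\tau(x,y_i))\in[\frac5{16},\frac7{16}]$, then $\varphi_0'=1$ throughout the integral defining $\cT\zeta(x,t)$. Since $K$ has constant sign on $X\times Y$, we get $|\cT\zeta(x,t)|\ge c_1\lambda^{-2}$ there. Hence $\|\cT\zeta\|_{L^2}^2\ge c_1\lambda^{-5}$.

Thus the $n$ squared singular values of $\cT$ are at most $C\lambda^{-5}$, and their sum is at least $c_1n\lambda^{-5}$. So $k\ge c_2n$ of them exceed $c_1\lambda^{-5}/2$. Let $\mathsf P$ be the orthogonal projection onto the corresponding $k$-dimensional subspace of $\Rb^n$. Then
\begin{equation}\label{proj}
|\mathsf P\zeta|\le C\lambda^{5/2}\|\cT\zeta\|_{L^2}.
\end{equation}

\paragraph{Nonlinearity and feedback.}
Let $\zeta$ be uniform on $[-1,1]^n$ and set
\[
I_\zeta=\kappa(1+c\,\partial_t)^2B,\qquad\kappa=c_1\lambda^{-s-2}.
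\]
For small $c_1$ this input is admissible. The function $J=\cG I_\zeta=\kappa(1+c\,\partial_t)B$ vanishes for $t\ge t_*$, and $\cG J=\kappa B$. By \eqref{lip}, $\|V_\zeta\|\le C\lambda^{-s-1}$. Write
\[
V_\zeta=J+W+Z,\qquad W=\kappa S'(0)\cK B.
\]
Then \eqref{act} becomes
\[
(1-S'(0)\cK\cG)Z=\cK\cG\big[S(V_\zeta)-S'(0)V_\zeta\big]+S'(0)\cK\cG W.
\]
Let $\|\cdot\|_2$ be the norm of $L^2(\Omega\times(0,T))$. In the equivalent norm $\|e^{-bt}f\|_2$, $b\ge0$, the operators $\cK$ and $\cG$ have norms at most $4\sup|K|$ and $1/(1+cb)$. Taking $b$ large shows that the operator on the left has a bounded inverse. Also $\cG W=\kappa S'(0)(c\lambda)^{-1}(1-\cG)\cK\Phi$. Consequently
\[
\|Z\|_2\le C\big(\lambda^{-2s-2}+\lambda^{-s-3}\|\cK\Phi\|_2\big).
\]
At each point $|\cK\Phi_i|\le C\lambda^{-2}$ and $\sum_i|\cK\Phi_i|\le C$. Since the $\zeta_i$ are independent and centred, $\mathbb E\,|\cK\Phi|^2=\frac13\sum_i|\cK\Phi_i|^2\le C\lambda^{-2}$. By Markov's inequality and $s\ge2$, there is an event $\cE$ of probability at least $9/10$ on which
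\begin{equation}\label{Z}
\|Z\|_2\le C\lambda^{-s-4}.
\end{equation}

\paragraph{Counting.}
Fix a small $\delta>0$ and define $\lambda$ by $\eps=\delta\lambda^{-s-3}$. For small $\eps$ we have $\lambda\ge1/\delta$. Suppose that $\zeta,\zeta'\in\cE$ give solutions within $\eps$ of the same function on $\Omega\times(t_*,T]$. Since $J=0$ there, \eqref{Z} and \eqref{proj} give
\[
\|\cT(\zeta-\zeta')\|_{L^2}\le C\kappa^{-1}(\eps+\lambda^{-s-4})\le C\delta\lambda^{-1},\qquad
|\mathsf P(\zeta-\zeta')|\le C\delta\sqrt n.
\]
All such $\zeta$ therefore lie in the product of a $k$-dimensional ball of radius $C\delta\sqrt n$ and an $(n-k)$-dimensional ball of radius $\sqrt n$. A ball of radius $\sqrt n$ in $\Rb^j$ has volume at most $\int e^{(n-|u|^2)/2}du=(2\pi)^{j/2}e^{n/2}$. So the product has volume at most $(C\delta)^k(2\pi)^{n/2}e^n$. Since $k\ge c_2n$, this is at most $1$ when $\delta$ is a small enough constant. The cube $[-1,1]^n$ has volume $2^n$, so \eqref{ball} holds with $n\ge c_1\lambda^3$.

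\begin{theorem}\label{low2}
Let the delay be nondegenerate, $S'(0)\ne0$ and $s\ge2$. For small $\eps$, every algorithm with error $\eps$, deterministic or randomized, has memory at least $c_1\eps^{-3/(s+3)}$.
\end{theorem}

\subsection{Optimal Exponents and Examples}

The \emph{work exponent} is the infimum of the numbers $\theta$ for which deterministic algorithms achieve error $\eps$ with work $O(\eps^{-\theta})$ as $\eps\to0$. The \emph{memory exponent} is defined in the same way, with randomized algorithms admitted.

In Theorems \ref{conv}, \ref{deg} and \ref{rand} we take $h$ comparable to $\eps^{1/s}$. Since $\eta$ is arbitrary and words have logarithmic length, the resulting exponents match those of Theorems \ref{low1} and \ref{low2}. The restriction $s\ge2$ in the latter is harmless, because $2/s\ge3/(s+3)$ for $s\le6$. We have arrived at the main result.

\begin{theorem}\label{main}
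Consider equation \eqref{nfe} under assumption (A), started from rest, with admissible $C^s$ inputs, $s\ge1$, in the computational model of Sec.~1.
\begin{enumerate}
\item The work exponent is $3/s$.
\item If the delay is degenerate, the memory exponent is $2/s$. For every $\theta>0$, one deterministic algorithm achieves error $\eps$ with work $O(\eps^{-3/s-\theta})$ and memory $O(\eps^{-2/s-\theta})$.
\item If the delay is nondegenerate and $S'(0)\ne0$, the memory exponent is
\[
\max\Big\{\frac2s,\ \frac3{s+3}\Big\}.
\]
\end{enumerate}
\end{theorem}

In the following examples $S=\tanh$, and $K$ is any nowhere vanishing kernel satisfying (A), such as $e^{-|x-y|^2}$ or $e^{-|x-y|}$.

\medskip\noindent
{\bf Example 1.} Let $\tau=|x-y|/v$, as in \cite{LB}. Then $H=-(\mathrm{Id}-ee^T)/(v|x-y|)$, where $e=(x-y)/|x-y|$. The delay is degenerate, and the bundles are made of connections that run close to a common straight line. Both exponents are the same as for $K=0$.

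\medskip\noindent
{\bf Example 2.} Let $\tau$ be the travel time for a smooth, possibly anisotropic, conduction speed, that is, the distance of a complete Riemannian metric $(g_{ij})$. Assume that no point of $\overline{\Omega'}$ is a cut point of another. Then $\tau^2$ is smooth and comparable to $|x-y|^2$, which gives (A). Differentiating the eikonal equation $\sum g^{ij}(x)\,\partial_{x_i}\tau\,\partial_{x_j}\tau=1$ with respect to $y$ exhibits a nonzero null vector of $H^T$. The delay is again degenerate.

\medskip\noindent
{\bf Example 3.} Let $\Gamma$ embed a neighbourhood of $\overline{\Omega'}$ smoothly in $\Rb^3$, and let the fibres follow straight chords: $\tau=|\Gamma(x)-\Gamma(y)|/v$. Let $e$ be the unit vector along the chord and $\mathbf n=\partial_1\Gamma\times\partial_2\Gamma$. Then
\[
H_{ij}=-\frac{\partial_i\Gamma(x)^T(\mathrm{Id}-ee^T)\,\partial_j\Gamma(y)}{v\,|\Gamma(x)-\Gamma(y)|},\qquad
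\det H=\frac{(\mathbf n(x)\cdot e)(\mathbf n(y)\cdot e)}{v^2|\Gamma(x)-\Gamma(y)|^2}.
\]
No chord of a sphere is tangent to it, so on a spherical patch this delay is nondegenerate. If the patch lies compactly in an open hemisphere, fibres that follow the surface fall under Example~2. For $s>6$, the two ways of wiring the same patch therefore have different memory exponents.

\medskip\noindent
{\bf Example 4.} Let $\tau=f(r)$, where $r=|x-y|$, $f$ is smooth, $f(0)=0$ and $f'>0$. This models a speed that depends on the length of the fibre. Here $\det H=f'(r)f''(r)/r$. Within this family the delay is degenerate only for constant speed.

\section{Conclusions}

For smooth neural fields on a square that satisfy (A) and are driven from rest, nonlocal coupling and transmission delays do not change the exponent of the work. They do not change the exponent of the memory either when $\det\partial_x\partial_y\tau\equiv0$. For nondegenerate delays with $S'(0)\neq0$ and $s>6$, the memory exponent rises to $3/(s+3)$.

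The results are asymptotic. The constants grow as $\eta\to0$, the preparation of the tables has not been charged, and the algorithms have not been implemented. In the nondegenerate case we have not shown that the optimal memory can be reached deterministically, or together with the optimal work. Heaviside firing rates, arbitrary initial histories, delays with a constant offset and travel times with cut points lie outside our assumptions.

\end{document}
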